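# A Short Proof of Rockafellar's Compactness and Existence Theorem for Problems of Bolza

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Rockafellar's theorem of 1975 on the compactness of level sets and the existence of minimizers for Bolza functionals. The hypotheses are the original ones. The Lagrangian is extended-real-valued, jointly measurable, lower semicontinuous in state and velocity, and convex in velocity. The endpoint cost is lower semicontinuous. Growth conditions are imposed on the Hamiltonian and on the endpoint cost.

The method is to differentiate the lower limit of the accumulated costs, using Fatou's lemma. Weak compactness is deduced afterwards from compactness in the uniform norm. For the Bolza functional this requires no measurable selections, no duality for integral functionals, and none of the theorems of Dunford–Pettis, Mazur and Eberlein–Šmulian.

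## 1. Introduction

This note concerns the minimization of

$$\Phi(x)=\int_0^1 L(t,x(t),\dot x(t))\,dt+l(x(0),x(1))$$

over all *arcs*, that is, absolutely continuous functions $x:[0,1]\to R^n$. The functions $L$ and $l$ take values in $R\cup\{+\infty\}$, so constraints can be built into them.

Our *standing assumptions* are that $l$ and each $L(t,\cdot,\cdot)$ are lower semicontinuous, and that $L$ is $\mathscr L\times\mathscr B$-measurable (Lebesgue sets in $t$, Borel sets in the other variables). We put $\Phi(x)=+\infty$ if the endpoint term is $+\infty$ or the integrand has no summable majorant.

Rockafellar [1] showed that, under convexity and growth conditions recalled below, the level sets of $\Phi$ are weakly compact and the minimum is attained. We reprove his Semicontinuity Theorem and his Existence Theorems 1 and 2. (The third existence theorem in [1] is quoted there from earlier work and is not considered here.)

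The proof in [1] first establishes measurability of the Hamiltonian, by the theory of measurable multifunctions. It then constructs two radial majorants of the Hamiltonian and applies, three times, a theorem on conjugate integral functionals. The other familiar route extracts weakly convergent velocities by the Dunford–Pettis theorem and passes to convex combinations by Mazur's lemma; see Berkovitz [2] and Ekeland and Temam [3, Chapter VIII]. A general semicontinuity criterion is due to Ioffe [4], who surveys the Bolza problem in [5]. Roskovec and Soudský [6] give an elementary semicontinuity proof for finite, continuous integrands.

The closest antecedents of our argument are the closure theorems of Cesari [7] and Olech [8]. From them we take the idea of regarding the accumulated cost as an extra coordinate, whose limit may have a singular part and is differentiated almost everywhere. Testing against linear functions of the velocity goes back to [8] and [1], and the integrating factor in Section 4 is from [1].

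The simplification has two sources. First, we apply a differentiated form of Fatou's lemma directly to the functions $L(t,x_k,\dot x_k)-p\cdot\dot x_k$. No convergence of the velocities or of the accumulated costs has to be arranged, and the Hamiltonian is never integrated, so its measurability plays no role. Second, all the estimates come from testing the Hamiltonian at $2n+1$ vectors, which removes the radial majorants.

The proof occupies Sections 3 and 4. Section 2 is included only to carry the conclusion over to problems with controls, and it is used only in the final corollary.

## 2. Reduction of the Control Problem

Let $K(t,\xi,v,u)$, where $u\in R^m$, have values in $R\cup\{+\infty\}$, be $\mathscr L\times\mathscr B$-measurable, and be lower semicontinuous in $(\xi,v,u)$. For arcs $x$ and measurable functions $u$ put

$$\Psi(x,u)=\int_0^1K(t,x(t),\dot x(t),u(t))\,dt+l(x(0),x(1)),$$

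with the same convention as for $\Phi$. The *inf-boundedness condition* asks that, for each $t$, each real $\alpha$ and each bounded $S\subset R^{2n}$, the set of $u$ with $K(t,\xi,v,u)\le\alpha$ for some $(\xi,v)\in S$ be bounded.

The next result is from [1]. We derive it by standard arguments from the projection theorem: *the projection on $[0,1]$ of an $\mathscr L\times\mathscr B$-measurable subset of $[0,1]\times R^d$ is Lebesgue measurable* [9, Theorem III.23].

**Equivalence Theorem.** *Let $K$ be as above and inf-bounded, and let $L(t,\xi,v)=\inf_uK(t,\xi,v,u)$. Then this infimum is attained, $L$ satisfies the standing assumptions, and $\Phi(x)=\min_u\Psi(x,u)$ for every arc $x$.*

*Proof.* Fix $t$. Suppose $(\xi_k,v_k)\to(\xi,v)$ and $K(t,\xi_k,v_k,u_k)\le\alpha_k\to\alpha<+\infty$. Then the $u_k$ are bounded, and any cluster point $u$ satisfies $K(t,\xi,v,u)\le\alpha$. Taking $(\xi_k,v_k)$ constant shows that the infimum is attained, so $L>-\infty$. The general case shows that $L(t,\cdot,\cdot)$ is lower semicontinuous.

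For each open ball $B\subset R^{2n}$ with rational center and radius, let $m_B(t)$ be the infimum of $K(t,\cdot)$ over $B\times R^m$. This is measurable by the projection theorem. Lower semicontinuity gives $\{L>\alpha\}=\bigcup_B\{m_B>\alpha\}\times B$, so $L$ is $\mathscr L\times\mathscr B$-measurable.

Given an arc $x$, set $\dot x=0$ where the derivative does not exist. The sets

$$\Gamma(t)=\{u\mid K(t,x(t),\dot x(t),u)\le L(t,x(t),\dot x(t))\}$$

are closed and nonempty, and their graph is measurable. Hence $\{t\mid\Gamma(t)\cap Q\ne\emptyset\}$ is measurable for each closed dyadic cube $Q$. Enumerate these cubes. Let $Q_0(t)$ be the first unit cube meeting $\Gamma(t)$, and let $Q_{j+1}(t)$ be the first half-size subcube of $Q_j(t)$ meeting $\Gamma(t)$. The centers are measurable in $t$ and converge to a point $u(t)\in\Gamma(t)$. For this $u$ we have $\Psi(x,u)=\Phi(x)$, while $\Psi(x,\cdot)\ge\Phi(x)$ because $K\ge L$. ∎

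## 3. Semicontinuity and Compactness of Level Sets

From now on $L$ and $l$ are any functions satisfying the standing assumptions. The *convexity condition* is that each $L(t,\xi,\cdot)$ be convex. The *Hamiltonian* is

$$H(t,\xi,p)=\sup_v\,\{p\cdot v-L(t,\xi,v)\}.$$

The *basic growth condition* is that, for each $p\in R^n$ and each bounded $S\subset R^n$, some real-valued summable function of $t$ majorize $H(t,\xi,p)$ for all $\xi\in S$.

Let $e_1,\dots,e_n$ be the coordinate vectors. For $s\ge0$ put

$$P_s=\{0,\ \pm s\sqrt n\,e_1,\ \dots,\ \pm s\sqrt n\,e_n\}.$$

**Proposition 1.** *If $c\in R$ and $H(t,\xi,p)\le c$ for all $p\in P_s$, then $s|v|\le L(t,\xi,v)+c$ for all $v$.*

*Proof.* Some $p\in P_s$ has $s|v|\le p\cdot v$, and $p\cdot v\le L(t,\xi,v)+c$ by the definition of $H$. ∎

Let $\mathscr A$ be the Banach space of arcs, with norm $|x(0)|+\int_0^1|\dot x|\,dt$. Let $\mathscr C$ be the space of continuous functions on $[0,1]$ with values in $R^n$, with the maximum norm $\|x\|_{\mathscr C}$.

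**Semicontinuity Theorem.** *Assume the convexity condition and the basic growth condition. Then, for any real $\alpha$ and $r$, the set*

$$X=\{x\in\mathscr A\mid\Phi(x)\le\alpha,\ \|x\|_{\mathscr C}\le r\}$$

*is compact both in the norm of $\mathscr C$ and in the weak topology of $\mathscr A$, and the two topologies agree on $X$. Moreover, $\Phi$ is weakly sequentially lower semicontinuous on $\mathscr A$, hence also lower semicontinuous in norm.*

From convex analysis we need two finite-dimensional facts [10, Corollary 10.1.1 and Theorem 12.2]. A finite convex function on $R^n$ is continuous. A lower semicontinuous convex function $R^n\to R\cup\{+\infty\}$, not identically $+\infty$, is the conjugate of its conjugate.

The passage to the limit rests on the following form of Fatou's lemma.

**Proposition 2.** *Let $f_k$ be summable functions on $[0,1]$ with a common summable minorant. Put*

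$$F(t)=\liminf_k\int_0^tf_k\,d\tau,$$

*and suppose $F(1)<+\infty$. Then $F$ is finite, it has a summable derivative almost everywhere, and*

$$\dot F\ge\liminf_kf_k\quad\text{a.e.},\qquad\int_0^1\dot F\,dt\le F(1).$$

*Proof.* Subtracting the minorant, we may assume $f_k\ge0$. Let $f=\liminf f_k$. For $a<b$, Fatou's lemma gives

$$F(b)\ge F(a)+\liminf_k\int_a^bf_k\,dt\ge F(a)+\int_a^bf\,dt.$$

Thus $F$ is finite, $f$ is summable, and $G(t)=F(t)-\int_0^tf\,d\tau$ is nondecreasing, with $G(0)=0$. By Lebesgue's theorem on monotone functions, $\dot G\ge0$ exists almost everywhere and $\int_0^1\dot G\,dt\le G(1)$. Since $\dot F=\dot G+f$ almost everywhere, both inequalities follow. ∎

*Proof of the Semicontinuity Theorem.* We may suppose $X$ is nonempty. By the growth condition and Proposition 1, for each $s\ge0$ there is a summable $\psi_s\ge0$ such that

$$s|v|\le L(t,\xi,v)+\psi_s(t)\qquad\text{whenever }|\xi|\le r.\tag{1}$$

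Write $L_x(t)=L(t,x(t),\dot x(t))$. For $x\in X$ we have $L_x\ge-\psi_0$, so $|L_x|\le L_x+2\psi_0$. Also $l$, being lower semicontinuous, is bounded below on bounded sets. Hence there is a constant $M$ with $\int_0^1|L_x|\,dt\le M$ for all $x\in X$.

*Step 1: convergent subsequences.* For $x\in X$, $s>0$ and measurable $w:[0,1]\to[0,1]$, inequality (1) gives

$$\int_0^1w|\dot x|\,dt\le\frac Ms+\frac1s\int_0^1w\psi_s\,dt.$$

For fixed $s$, the last integral tends to $0$ with $\int_0^1w\,dt$, because $\psi_s$ is summable. Since $s$ may be taken arbitrarily large,

$$\sup_{x\in X}\int_0^1w|\dot x|\,dt\to0\qquad\text{as }\int_0^1w\,dt\to0.\tag{2}$$

Take for $w$ the characteristic function of a finite union of nonoverlapping intervals $[a_i,b_i]$. Then (2) shows that $\sum|x(b_i)-x(a_i)|\to0$, uniformly on $X$, as $\sum(b_i-a_i)\to0$. By the Arzelà–Ascoli theorem, every sequence in $X$ has a uniformly convergent subsequence. The limit inherits the bound on these sums, so it is an arc.

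*Step 2: the limit belongs to $X$.* Let $x_k\in X$ converge uniformly to an arc $x$. Clearly $\|x\|_{\mathscr C}\le r$. Put

$$y(t)=\liminf_k\int_0^tL_{x_k}\,d\tau.$$

By Proposition 2, $\dot y$ exists almost everywhere, is summable, and satisfies $\int_0^1\dot y\,dt\le y(1)$. We shall show that $L_x\le\dot y$ almost everywhere.

For $p\in R^n$, inequality (1) gives

$$L_{x_k}-p\cdot\dot x_k\ge|\dot x_k|-\psi_{|p|+1}.\tag{3}$$

Proposition 2 therefore applies also to $f_k=L_{x_k}-p\cdot\dot x_k$, for which $F(t)=y(t)-p\cdot(x(t)-x(0))$. Discarding countably many null sets, we find that for almost every $t$ all the derivatives exist and

$$\liminf_k\,\{L(t,x_k(t),\dot x_k(t))-p\cdot\dot x_k(t)\}\le\dot y(t)-p\cdot\dot x(t)\quad\text{for all rational }p.\tag{4}$$

Fix such a $t$ and a rational $p$. Along a subsequence realizing the lower limit in (4), the vectors $\dot x_k(t)$ are bounded, by (3). If $\bar v$ is a cluster point of that subsequence, the lower semicontinuity of $L$ gives

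$$-H(t,x(t),p)\le L(t,x(t),\bar v)-p\cdot\bar v\le\dot y(t)-p\cdot\dot x(t).\tag{5}$$

In particular $L(t,x(t),\cdot)$ is not identically $+\infty$. Its conjugate $H(t,x(t),\cdot)$ is thus finite, by the growth condition, and so it is continuous. The convexity condition and (5) now yield

$$L_x(t)=\sup_{p\text{ rational}}\{p\cdot\dot x(t)-H(t,x(t),p)\}\le\dot y(t).$$

Integrating, and using the lower semicontinuity of $l$, we obtain

$$\Phi(x)\le y(1)+\liminf_kl(x_k(0),x_k(1))\le\liminf_k\Phi(x_k)\le\alpha.$$

Together with Step 1, this proves that $X$ is compact in $\mathscr C$.

*Step 3: the weak topology.* Every continuous linear functional on $\mathscr A$ is a multiple of one of the form

$$\lambda(x)=a\cdot x(0)+\int_0^1q\cdot\dot x\,dt,\qquad q\text{ measurable},\quad|q|\le\tfrac12.$$

Choose step functions $q_j$, each constant on the intervals of a finite partition, with $|q_j|\le\frac12$ and $\int_0^1|q-q_j|\,dt\to0$. The corresponding functionals $\lambda_j$ depend linearly on finitely many values of $x$, so they are continuous in the norm of $\mathscr C$. By (2) with $w=|q-q_j|$, they converge to $\lambda$ uniformly on $X$. Hence $\lambda$ is continuous on $X$ in that norm.

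The identity map from $X$ with the norm of $\mathscr C$ to $X$ with the weak topology is therefore continuous. Its domain is compact and its range is Hausdorff, so it is a homeomorphism. In particular $X$ is weakly compact.

Finally, a weakly convergent sequence $x_k\to x$ is bounded in $\mathscr A$, hence in $\mathscr C$. If $\liminf\Phi(x_k)<\alpha$, a subsequence lies in one of the sets $X$. That set is weakly closed, so $\Phi(x)\le\alpha$. ∎

*Remark.* As observed in [1], upper semicontinuity of $H$ in the state does the work of Cesari's property (Q). The passage from (4) to (5) is all that remains of that property here. It concerns one value of $t$ at a time, which is why no question of measurability arises.

## 4. Existence of Optimal Arcs

If $\Phi$ is identically $+\infty$, every arc is trivially a minimizer, and minimizing sequences need not have convergent subsequences. We set that case aside in the first result.

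**Existence Theorem 1.** *Assume the convexity condition and the basic growth condition, with $\Phi$ not identically $+\infty$. Then each minimizing sequence that is bounded in $\mathscr C$ has a subsequence converging, uniformly and weakly in $\mathscr A$, to a minimizer. In particular, a minimizer exists if for some $r$ one has $L(t,\xi,v)=+\infty$ whenever $|\xi|>r$.*

*Proof.* The sequence eventually lies in one of the sets $X$. Some subsequence therefore converges in both senses, and the limit minimizes $\Phi$ by lower semicontinuity. Under the last hypothesis, every arc with $\Phi(x)<+\infty$ has $\|x\|_{\mathscr C}\le r$. ∎

The *stronger growth condition* of [1] consists of the inequalities

$$H(t,\xi,p)\le\mu(t,p)+|\xi|\,(\sigma(t)+\rho(t)|p|),\qquad l(a,b)\ge l_0(a)+l_1(b).$$

Here $\sigma\ge0$, $\rho\ge0$ and each $\mu(\cdot,p)$ are real-valued and summable. The functions $l_0$ and $l_1$ are bounded below on bounded sets and satisfy

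$$\lim_{|a|\to\infty}l_0(a)/|a|=+\infty,\qquad\liminf_{|b|\to\infty}l_1(b)/|b|>-\infty.$$

This condition evidently implies the basic growth condition.

**Existence Theorem 2.** *Assume the convexity condition and the stronger growth condition. Then each level set $\{x\in\mathscr A\mid\Phi(x)\le\alpha\}$, $\alpha\in R$, is compact in the weak topology of $\mathscr A$ and in the norm of $\mathscr C$, and $\Phi$ has a minimizer in $\mathscr A$.*

*Proof.* Choose $\eta\ge0$ so that $l_1(b)+\eta|b|$ is bounded below, and put

$$\gamma=\exp\Big(\sqrt n\int_0^1\rho\,dt\Big),\qquad s=\gamma\Big(1+\eta+\int_0^1\sigma\,dt\Big).$$

Since $l_0(a)-s|a|$ is also bounded below, there is a constant $c$ with

$$s|a|\le l(a,b)+\eta|b|+c\qquad\text{for all }a,b.\tag{6}$$

Let $\mu_s(t)=\max\{\mu(t,p)\mid p\in P_s\}$, which is summable. Given an arc $x$ with $\Phi(x)<+\infty$, put

$$g=L_x+\mu_s+\sigma|x|.$$

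The bound on $H$ at $p=0$ shows that $g\ge0$, and $g$ is summable. Proposition 1 gives

$$s|\dot x|\le g+s\sqrt n\,\rho|x|\quad\text{a.e.}$$

Hence the absolutely continuous function $s|x(t)|\exp(-\sqrt n\int_0^t\rho\,d\tau)$ has derivative at most $g$ almost everywhere. Integrating and using (6), we get

$$\frac s\gamma\|x\|_{\mathscr C}\le s|x(0)|+\int_0^1g\,dt\le\Phi(x)+c+\int_0^1\mu_s\,dt+\Big(\eta+\int_0^1\sigma\,dt\Big)\|x\|_{\mathscr C}.$$

By the choice of $s$, this says that

$$\|x\|_{\mathscr C}\le\Phi(x)+c+\int_0^1\mu_s\,dt.$$

Every level set is therefore one of the compact sets $X$ of the Semicontinuity Theorem. Unless $\Phi$ is identically $+\infty$, a minimizing sequence is bounded in $\mathscr C$, and Existence Theorem 1 supplies a minimizer. ∎

**Corollary.** *Let $K$ satisfy the hypotheses of the Equivalence Theorem. If $L=\inf_uK$ and $l$ satisfy the hypotheses of Existence Theorem 1 (with a minimizing sequence bounded in $\mathscr C$) or of Existence Theorem 2, then $\Psi$ attains its minimum.*

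*Proof.* Take a minimizer $x$ of $\Phi$ and a measurable $u$ with $\Psi(x,u)=\Phi(x)$. ∎
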